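\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\e}{\boldsymbol{e}}

\title{Frame bounds of determinantal point processes on the sphere,\\ from near-critical density to tight frames}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the normalized lower frame bound $A$ obtained by sampling the $m$-dimensional space of spherical polynomials of degree at most $t$ at $n\geq(1+\varepsilon)m$ random points, where $\varepsilon>0$ is fixed and $t\to\infty$.
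The points form (i) the spherical ensemble on $\bS^2$, (ii) the harmonic ensemble on $\bS^d$, or (iii) a jittered sample on $\bS^d$.
For (i) and (ii) we determine $\log(e/A)$ up to constant factors, with high probability and uniformly in the redundancy $n/m$.
At bounded redundancy its order is $(\log m)^{3/8}$ for (i), $(\log m)^{1/(d+1)}$ for (ii), and at most $(\log m)^{1/(d+1)}$ for (iii).
The thresholds for convergence to a tight frame in operator norm are $n\asymp m(\log m)^{1/2}$ for (i) and $n\asymp m(\log m)^{d/(d+1)}$ for (ii).
\end{abstract}

\section{Introduction}
\label{sect:intro}

Let $\sigma$ be the uniform probability measure on the unit sphere $\bS^d\subset\R^{d+1}$, $d\geq1$, and let $\cP_t$ be the space of real polynomials of degree at most $t$ on $\bS^d$.
Hirao~\cite{H21} studied the expected frame potential~\cite{BF03} of three \textit{determinantal point processes} (DPPs) on the sphere.
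He showed that they approach \textit{finite unit norm tight frames} (FUNTFs) for $\R^{d+1}$ faster than independent points do, and he suggested using them as approximate frames in signal processing and sampling theory.
In those applications the dimension of the signal space grows with the number of points, and stability is governed by the lower frame bound.
This is the situation considered here.

For $t\geq1$ and points $\x_1,\ldots,\x_n\in\bS^d$, put
\[
m=\dim\cP_t,\qquad \alpha=\frac nm,\qquad \ell=\log m .
\]
We call $\alpha$ the \textit{redundancy}.
If $Y_1,\ldots,Y_m$ is an orthonormal basis of $\cP_t\subset L^2(\sigma)$, then the rows of the \textit{analysis matrix} $X_n=(m^{-1/2}Y_j(\x_i))_{i,j}$ are unit vectors in $\R^m$.
The normalized frame operator is $\cS=\alpha^{-1}X_n^TX_n$, and its least eigenvalue is the normalized \textit{lower frame bound}
\[
A=\min_{0\neq p\in\cP_t}\frac{\frac1n\sum_{i=1}^np(\x_i)^2}{\int p^2\,d\sigma}.
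\]
We have $A\leq1$, with equality exactly when the rows form a FUNTF, that is, when the points form a spherical $2t$-design.
The frames of~\cite{H21} correspond to the linear forms in $\cP_1$.

For independent points, $\cS$ is close to the identity $\cI_m$ once $\alpha\gg\ell$ (Rudelson~\cite{R99}).
Matrix Chernoff bounds for negatively dependent measures~\cite{KKS22} also require a logarithmic redundancy; see Nouy and Michel~\cite{NM23} for least squares with DPPs.
Deterministic criteria apply to point sets with small mesh norm~\cite{MNW01} and to Fekete points~\cite{MO10}, and Ehler and Gr\"ochenig~\cite{EG26} give quantitative necessary conditions.
To our knowledge, neither the size of $A$ at low redundancy nor the threshold for tightness was known for the spherical ensemble, or for the harmonic ensembles with $d\geq2$.

Below, \textit{with high probability} means with probability tending to $1$ as $t\to\infty$, uniformly in $n$.
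We write $a\asymp b$ if $a/b$ lies between two positive constants.
The three processes are defined in Section~\ref{sect:dpp}.

\begin{thm}
\label{thm:main1}
Fix $d$ and $\varepsilon>0$, and assume $\alpha\geq1+\varepsilon$.
The following hold with high probability.
The constants in (i) and (ii) depend only on $d$ and $\varepsilon$.
\begin{itemize}
\item[(i)] For the $n$-point spherical ensemble on $\bS^2$,
\[
\log\frac eA\asymp 1+\min\Big\{\frac{\ell^{3/8}}{\alpha^{1/2}},\ \frac{\ell^{1/2}}{\alpha}\Big\}.
\]
\item[(ii)] For the harmonic ensemble on $\bS^d$ with $n=\dim\cP_L$,
\[
\log\frac eA\asymp 1+\frac{\ell^{1/(d+1)}}{\alpha^{1/d}}.
\]
\item[(iii)] For every $n$-point jittered sampling process on $\bS^d$ with diameter constant $c_*$,
\[
\log\frac eA\leq C(d,\varepsilon,c_*)\,\ell^{1/(d+1)}.
\]
If $d\geq2$ and $\alpha$ stays bounded, this order is attained by suitable partitions, whose diameter constant depends only on $d$ and the bound on $\alpha$.
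\end{itemize}
\end{thm}

At large redundancy we also control the distance from tightness in the operator norm.

\begin{thm}
\label{thm:main2}
Let $t\geq1$ and $\alpha\geq1$.
Each of the following holds with probability at least $1-1/m$, with $C$ depending only on $d$.
\begin{itemize}
\item[(i)] For the $n$-point spherical ensemble on $\bS^2$,
\[
\|\cS-\cI_m\|\leq C\,\frac{\ell^{1/2}}{\alpha}.
\]
\item[(ii)] For the harmonic ensemble on $\bS^d$ with $n=\dim\cP_L$ and $\alpha\geq\ell^{d/(d+1)}$,
\[
\|\cS-\cI_m\|\leq C\,\frac{\ell^{1/2}}{\alpha^{(d+1)/(2d)}}.
\]
\end{itemize}
\end{thm}

\begin{rem}
\label{rem:1}
\begin{enumerate}
\item[(i)] Put $\alpha_c=\ell^{1/2}$ for the spherical ensemble and $\alpha_c=\ell^{d/(d+1)}$ for the harmonic ensemble.
Let $t\to\infty$ with $\alpha\geq1+\varepsilon$.
Then, in probability, $A\to0$ if $\alpha/\alpha_c\to0$, and $\|\cS-\cI_m\|\to0$ if $\alpha/\alpha_c\to\infty$.
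For jittered sampling, $\alpha\to\infty$ suffices by~\cite{MNW01}.
For a Poisson process of intensity $n\sigma$, the proof of Lemma~\ref{lem:void} with $f=1$ gives $\log(e/A)\geq c(\ell/\alpha)^{1/d}$ with high probability.

\item[(ii)] For fixed $t$, the orders $n^{-1}$ and $n^{-(d+1)/(2d)}$ in Theorem~\ref{thm:main2} agree with~\cite{H21}, where the spherical ensemble outperforms the harmonic ensemble on $\bS^2$.
Theorem~\ref{thm:main1} shows that this ranking is reversed when $1+\varepsilon\leq\alpha=o(\ell^{1/3})$.

\item[(iii)] The largest empty cap of the spherical ensemble has radius of order $n^{-1/2}(\log n)^{1/4}$~\cite{AZ15}.
At bounded redundancy this would suggest the exponent $1/4$.
The exponent $3/8$ comes from a different event.
In a region $s$ wavelengths across, all points can lie within $e^{-s/N}$ wavelengths of a grid of spacing $N$ wavelengths, on which a polynomial vanishes to order $N$.
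The logarithmic cost is of order $s^2(N^2+s/N)$, whose minimum has order $s^{8/3}$.
The main work is to show that no configuration is cheaper.

\item[(iv)] We do not identify the constants or treat the limit $\alpha\to1$, and Theorem~\ref{thm:main2} gives upper bounds only.
\end{enumerate}
\end{rem}

\section{DPPs on the Sphere}
\label{sect:dpp}

We need only DPPs whose kernels are orthogonal projections; see Hough et al.~\cite{HKPV09}.

\begin{dfn}
Let $H\subset L^2(\sigma)$ have an orthonormal basis $\phi_1,\ldots,\phi_n$.
The DPP associated with $H$ is the random set $\{\x_i\}_{i=1}^n$ with joint density $|\det(\phi_j(\x_i))|^2/n!$ with respect to $\sigma^n$.
\end{dfn}

Its correlation functions are $\rho_k=\det(\cK(\x_i,\x_j))_{i,j\leq k}$, where $\cK$ is the kernel of the orthogonal projection $\Pi$ onto $H$.
Its intensity is $\cK(\x,\x)=\max\{|\phi(\x)|^2:\phi\in H,\ \|\phi\|_2=1\}$.
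In our three examples the intensity equals $n$ almost everywhere, so Hadamard's inequality gives
\begin{equation}
\label{eq:hadamard}
\rho_k\leq n^k .
\end{equation}
The variance of $\sum_if(\x_i)$ is $\|(1-\Pi)f\Pi\|_{\mathrm{HS}}^2$.
Multiplying the joint density by $\prod_ig(\x_i)^2$ and renormalizing produces the DPP associated with $gH$.
These processes are negatively associated (Lyons~\cite{L14}).
In particular, if $G_1,\ldots,G_k$ are decreasing events determined by the points in disjoint sets, then the probability that none occurs is at most $\prod_j(1-\bP(G_j))$.

Suppose that the intensity is $n$, that $0<\beta\leq1/2$, and that $\int_{U^c}|\phi|^2d\sigma\geq\beta$ for all unit vectors $\phi\in H$.
The eigenvalues $\lambda_j$ of $\Pi1_U\Pi$ then lie in $[0,1-\beta]$ and have sum $n\sigma(U)$.
By concavity of $\log(1-\lambda)$,
\begin{equation}
\label{eq:voidbound}
\bP(U\text{ contains no point})=\prod_j(1-\lambda_j)\geq\beta^{2n\sigma(U)}.
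\end{equation}

The \textit{spherical ensemble} on $\bS^2$ is associated with the space of functions $g(z)(1+|z|^2)^{-(n-1)/2}$, where $z$ is a stereographic coordinate and $g$ is a complex polynomial of degree less than $n$.
The set of moduli of these functions is rotation invariant.
Writing $\theta(\x,\y)$ for geodesic distance, we have $|\cK(\x,\y)|=n\cos^{n-1}(\theta(\x,\y)/2)$.
Hence every unit vector $\phi\in H$ satisfies
\begin{equation}
\label{eq:lip}
\big||\phi(\x)|-|\phi(\y)|\big|\leq\big(2n-2|\cK(\x,\y)|\big)^{1/2}\leq\frac n2\,\theta(\x,\y).
\end{equation}
We also use Berman's inequality~\cite[(1.9)]{B19}: for every real Lipschitz function $f$,
\begin{equation}
\label{eq:berman}
\bE\exp\Big(\sum_if(\x_i)-n\int f\,d\sigma\Big)\leq\exp\Big(\frac12\int|\nabla f|^2d\sigma\Big).
\end{equation}

The \textit{harmonic ensemble} on $\bS^d$ is associated with $H=\cP_L$~\cite{BMO16}.
We write $K_j$ for the reproducing kernel of $\cP_j$, so that $K_j(\x,\x)=\dim\cP_j\sim2j^d/d!$.
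In particular $L\asymp\alpha^{1/d}t$.

\begin{dfn}
Let $D_1,\ldots,D_n$ be a measurable partition of $\bS^d$ into sets of measure $1/n$ and diameter at most $c_*n^{-1/d}$.
The jittered sampling process with diameter constant $c_*$ consists of independent uniform points $\x_i\in D_i$.
\end{dfn}

This is the DPP associated with the span of the indicators $1_{D_i}$.
For a suitable $c_*=c_*(d)$, such partitions exist for all $n$ (Leopardi~\cite{L09}).

\section{Proofs of Theorems~\ref{thm:main1} and~\ref{thm:main2}}
\label{sect:proofs}

We write $B(\y,r)$ for the cap of geodesic radius $r$.
An element of $\cP_j$ restricts to a trigonometric polynomial of degree at most $j$ on each great circle.
We use three classical inequalities.
\begin{itemize}
\item \textit{Bernstein:} $\|\nabla p\|_\infty\leq j\|p\|_\infty$ for $p\in\cP_j$.
\item \textit{Remez}~\cite[Section 5.1]{BE95}: if a trigonometric polynomial of degree at most $j$ has modulus at most $1$ outside a subset of the circle of length $a\leq\pi/2$, then it has modulus at most $e^{4ja}$ everywhere.
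\item \textit{Cartan}~\cite[Chapter I, Theorem 11]{Le80}: if $g$ is holomorphic on $|z|\leq b$, with $g(0)=1$ and $|g|\leq e^{\kappa}$, then $\{x\in[-b/6,b/6]:|g(x)|<e^{-a}\}$ has length at most $Cbe^{-a/\kappa}$, with $C$ absolute.
\end{itemize}

\subsection{Proof of Theorem~\ref{thm:main1}: lower bounds for $A$}

In this subsection and the next, $t$ is large, and the positive constants $c,C$ depend only on $d$, $\varepsilon$ and, for jittered sampling, $c_*$.
Fix $\eta,\gamma\in(0,1/2)$, depending on $d$ and $\varepsilon$, so that for large $t$,
\[
t':=t+2\lfloor\eta t\rfloor\quad\text{satisfies}\quad m':=\dim\cP_{t'}\leq(1-\gamma)n .
\]
The parameter $s$ always satisfies $s_0\leq s\leq\ell$, where $s_0\geq d$ is a large constant that is chosen last.
For $\y\in\bS^d$ put
\[
r=\frac{2e\pi s}{\eta t},\qquad B=B(\y,r),\qquad h(\x)=\min\Big\{1,\Big(\frac r{\theta(\x,\y)}\Big)^{2d}\Big\}.
\]
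Then $r\to0$ and $n\sigma(B)\asymp n\int h\,d\sigma\asymp\alpha s^d$.

With $k=\lceil s\rceil$, $j=\lfloor\eta t/k\rfloor$ and $\theta=\theta(\x,\y)$, define
\[
q(\x)=\Big(\frac{\sin((j+1)\theta/2)}{(j+1)\sin(\theta/2)}\Big)^{2k}.
\]
This power of the Fej\'er kernel belongs to $\cP_{\lfloor\eta t\rfloor}$.
Since $\sin(\theta/2)\geq\theta/\pi$,
\begin{equation}
\label{eq:q}
q(\y)=1,\qquad 0\leq q\leq1,\qquad q(\x)\leq e^{-2s}(r/\theta)^{2s}\quad(\theta\geq r).
\end{equation}
In particular $q^2\leq h$.

\begin{dfn}
A peak of height $s$ at $\y$ is a polynomial $P\in\cP_{t'}$ such that
\[
|P(\y)|\geq e^s,\qquad\|P\|_\infty\leq2e^s,\qquad P^2\leq h\ \text{ outside }B,\qquad\sum_{i=1}^n\frac{P(\x_i)^2}{h(\x_i)}\leq\alpha .
\]
\end{dfn}

The first lemma reduces the problem to excluding peaks.
It spends a small part of the degree on localizing multipliers, as in~\cite{MO10}.

\begin{lem}
\label{lem:reduce}
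There is a deterministic set of at most $Cm$ points $\y$ such that, if there is no peak of height $s$ at any of them, then $A\geq ce^{-2s}$.
\end{lem}

\begin{proof}
Take a $1/(2t')$-net and put $j=\lfloor\eta t\rfloor$.
Suppose that $g\in\cP_{t+j}$ has $\|g\|_\infty=2e^s$ and $\sum_ig(\x_i)^2\leq\alpha$.
By Bernstein's inequality, $|g(\y)|\geq e^s$ at some point of the net, and then $gq$ is a peak by~(\ref{eq:q}).
So if there are no peaks,
\[
\|g\|_\infty^2\leq4e^{2s}\alpha^{-1}\sum_ig(\x_i)^2\qquad(g\in\cP_{t+j}).
\]
For $p\in\cP_t$, apply this to $g=pK_j(\x,\cdot)/\dim\cP_j$, which has $g(\x)=p(\x)$, and integrate over $\x$.
We get $\int p^2d\sigma\leq4e^{2s}(\alpha\dim\cP_j)^{-1}\sum_ip(\x_i)^2$.
Finally, $\alpha\dim\cP_j\geq cn$.
\end{proof}

Let $W\supset B$ be the image of the cube $[-tr,tr]^d$ under the chart $\xi\mapsto\exp_{\y}(\xi/t)$, and put $M_0=n\sigma(W)\asymp\alpha s^d$.
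Given $0<N\leq s$, divide the cube into equal cubes with side in $[N/2,N]$.
Their images are the \textit{cells of scale $N$}.
There are at most $C(s/N)^d$ cells, and the Jacobian of the chart varies by a factor of at most $2$.

\begin{lem}
\label{lem:size}
For every peak $P$, the set $E=\{|P|>e^{s/2}\}$ lies in $B$ and has $\sigma(E)\geq c_1\sigma(W)$, where $c_1\in(0,1)$ is a constant.
\end{lem}

\begin{proof}
The inclusion holds because $h\leq1$.
Each great circle through $\y$ meets $E$ in length at least $s/(9t')$, since otherwise the Remez inequality for $e^{-s/2}P$ gives $e^{s/2}\leq e^{4s/9}$.
Polar coordinates give $\sigma(E)\geq c(s/t)^d$.
\end{proof}

Fix $\delta=\gamma c_1/64$.
The next lemma says that on most cells of scale $N$ a peak has the sublevel sets of a polynomial of degree $O(N)$.
The use of a weak-type estimate, one variable at a time, follows an idea of Donnelly and Fefferman~\cite{DF88}.

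\begin{lem}
\label{lem:regular}
There is a constant $\lambda\geq1$ with the following property.
For every peak $P$ and every $0<N\leq s$, there is a function $F$ on $W$ with $|F-P|\leq1$ such that all but a fraction $\delta$ of the cells $Q$ of scale $N$ satisfy
\begin{equation}
\label{eq:regular}
\sigma\big\{\x\in Q:|F(\x)|<e^{-a}\sup\nolimits_Q|F|\big\}\leq Ce^{-a/(\lambda N)}\sigma(Q)\qquad(a>0).
\end{equation}
If $N=N_*:=1/(3\lambda)$, these cells also satisfy $\inf_Q|F|\geq\frac12\sup_Q|F|$.
We call them regular.
\end{lem}

\begin{proof}
We work in the coordinate $\xi$.
Along each line through $0$, the $j$-th derivative of $P$ is at most $2^{j+1}e^s$, because $t'\leq2t$.
Hence the Taylor polynomial $F$ at $0$ of a suitable degree $D\leq Cs$ satisfies $|F-P|\leq1$ on the cube.
Put $b=6\sqrt dN$ and, for $0\leq j\leq d$,
\[
v_j(\xi)=\max\big\{\log|F(\xi+w)|:w\in\bC^j\times\{0\}^{d-j},\ |w_1|,\ldots,|w_j|\leq b\big\}.
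\]

Fix $j\geq1$ and all coordinates except $\xi_j$, and let $v$ be $v_{j-1}$ as a function of $\xi_j\in\bC$.
For almost every choice of the other coordinates, $v$ is subharmonic, is not identically $-\infty$, and satisfies $v(z)\leq D\log(1+|z|)+O(1)$.
Its Riesz representation is therefore
\[
v(z)=\mathrm{const}+\int\log\frac{|z-\zeta|}{1+|\zeta|}\,d\mu(\zeta),\qquad\mu(\bC)\leq D .
\]
Put $\zeta^*=\operatorname{Re}\zeta-i|\operatorname{Im}\zeta|$ and, for real $x$,
\[
g(x)=\int\frac{d\mu(\zeta)}{x+ib-\zeta^*},\qquad
\psi(x)=\int\log\frac{|x+ib-\zeta^*|}{|x-\zeta^*|}\,d\mu(\zeta)\geq0 .
\]
For $|w|\leq b$ we have $|x+w-\zeta|\leq|x+ib-\zeta^*|\,|1+\omega|$, where
\[
\omega=\frac{\operatorname{Re}w+i|\operatorname{Im}w|-ib}{x+ib-\zeta^*}.
\]
The numerator of $\omega$ is independent of $\zeta$ and has modulus at most $2b$.
Also $\log|1+\omega|\leq\operatorname{Re}\omega+|\omega|^2/2$ and $b\int|x+ib-\zeta^*|^{-2}d\mu\leq|\operatorname{Im}g(x)|$.
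Since $|x-\zeta|=|x-\zeta^*|$, it follows that
\[
\max_{|w|\leq b}v(x+w)-v(x)\leq\psi(x)+4b|g(x)| .
\]
Direct integration gives $\int_\R\psi\,dx=\pi b\mu(\bC)$.
The function $-\operatorname{Im}g$ has $L^1$ norm $\pi\mu(\bC)$, and $\operatorname{Re}g$ is its Hilbert transform.
By the inequalities of Markov and Kolmogorov, the set of $\xi_j\in\R$ with $v_j-v_{j-1}>a$ has length at most $CDb/a$.

Take $a=\lambda N/d$, integrate over the other coordinates, and sum over $j$.
Since $D\leq Ctr$, we find that $v_d-v_0\leq\lambda N$ outside a fraction $C/\lambda$ of the cube.
Choose $\lambda$ with $C/\lambda\leq\delta$, and call a cell regular if it contains a point $\xi_0$ where this inequality holds.

For such a cell $Q$ and any unit vector $\e\in\R^d$, the function $F(\xi_0+z\e)/F(\xi_0)$ is bounded by $e^{\lambda N}$ on $|z|\leq b$.
The cell lies within distance $b/6$ of $\xi_0$, and $\sup_Q|F|\leq e^{\lambda N}|F(\xi_0)|$.
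Cartan's inequality and polar coordinates about $\xi_0$ give~(\ref{eq:regular}).
If $\lambda N=1/3$, the Schwarz--Pick lemma gives $|F|\geq(e^{-1/3}-\frac16)e^{1/3}|F(\xi_0)|\geq\frac12\sup_Q|F|$ on $Q$.
\end{proof}

Call a cell $Q$ \textit{deficient} if it contains fewer than $(1-\gamma/4)n\sigma(Q)$ of the points.
Call the configuration \textit{balanced at scale $N$} if at most a fraction $\delta$ of the cells of scale $N$ are deficient.
The following lemma is the main step.
It uses no property of the process other than~(\ref{eq:hadamard}).

\begin{lem}
\label{lem:main}
Fix $\y\in\bS^d$.
\begin{itemize}
\item[(i)] A configuration balanced at scale $N_*$ has no peak of height $s$ at $\y$.
\item[(ii)] If $\alpha\leq s$ and $1\leq N\leq\sqrt s$, then the probability that the configuration is balanced at scale $N$ and has a peak of height $s$ at $\y$ is at most $\exp(-c\alpha s^{d+1}/N)$.
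\end{itemize}
\end{lem}

\begin{proof}
Suppose that the configuration is balanced and that $P$ is a peak.
Let $W'$ be the union of the regular cells that are not deficient.
Then $\sigma(W\setminus W')\leq4\delta\sigma(W)$.

(i) By Lemma~\ref{lem:size}, the cells of $W'$ that meet $E$ have total measure at least $c_1\sigma(W)/2$.
They contain at least $cM_0$ points, and $|P|\geq e^{s/2}/4$ on them by Lemma~\ref{lem:regular}.
Thus $\sum_iP(\x_i)^2\geq c\alpha e^s>\alpha$, a contradiction.

(ii) We show that many of the points must fall in very small sets that are determined by the preceding points.

\textit{Step 1: selection of points.}
On each cell $Q$ put $u=\lceil\log^+\sup_Q|P|\rceil$, and put $u=0$ outside $W$.
Then $0\leq u\leq s+2$, and $I:=n\int u\,d\sigma\geq c_1sM_0/2$ by Lemma~\ref{lem:size}.
From each cell $Q\subset W'$ select $\lceil(1-\gamma/4)n\sigma(Q)\rceil$ points.
List the selected points, \textit{in any order}, as $\z_1,\ldots,\z_M$.
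We have $M_0/2\leq M\leq CM_0$.
By the choice of $\delta$,
\begin{equation}
\label{eq:sumu}
\sum_{k=1}^Mu(\z_k)\geq(1-\gamma/4)(I-8\delta sM_0)\geq(1-\gamma/2)I .
\end{equation}

\textit{Step 2: a determinant estimate.}
For $0\leq k\leq M$ define a quadratic form on $\cP_{t'}$ and its extremal function by
\[
\Gamma_k(p)=m'\int p^2e^{-2u}d\sigma+\sum_{j\leq k}p(\z_j)^2,\qquad
V_k(\x)=\max_{p\neq0}\frac{p(\x)^2}{\Gamma_k(p)} .
\]
We take determinants relative to the inner product of $L^2(m'\sigma)$.
Every orthonormal basis $(p_j)$ of $\cP_{t'}$ for this inner product has $\sum_jp_j^2=1$, so point evaluations have norm $1$.
Choose the basis to diagonalize $\Gamma_0$.
Jensen's inequality gives
\[
\log\det\Gamma_0=\sum_j\log\Big(m'\int p_j^2e^{-2u}d\sigma\Big)\geq-2m'\int u\,d\sigma\geq-2(1-\gamma)I .
\]
The form $\Gamma_M$ is at most the identity plus a nonnegative form of trace $M$, so $\log\det\Gamma_M\leq M$.
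We now telescope the identity $\det\Gamma_k=(1+V_{k-1}(\z_k))\det\Gamma_{k-1}$, a device familiar from recursive least squares~\cite{LW82}.
Together with~(\ref{eq:sumu}), it yields
\[
\sum_{k=1}^M\Big(2u(\z_k)-\log\big(1+V_{k-1}(\z_k)\big)\Big)\geq\gamma I-M\geq2c_2sM
\]
for a constant $c_2>0$.
Each summand is at most $3s$.
Hence, for at least $c_2M/3$ indices $k$, the point $\z_k$ belongs to
\[
Z_k=\big\{\x\in W':1+V_{k-1}(\x)\leq e^{2u(\x)-c_2s}\big\}.
\]

\textit{Step 3: the sets $Z_k$ are small.}
By the definition of a peak and the assumption $\alpha\leq s$,
\[
\Gamma_{k-1}(P)\leq m'\sigma(W)+m'\int h\,d\sigma+\alpha\leq Cs^d .
\]
Thus $P^2\leq Cs^dV_{k-1}$ everywhere.
At a point of $Z_k$ in a cell $Q$ we have $u\geq c_2s/2$, and therefore
\[
|F|\leq|P|+1\leq Cs^{d/2}e^{u-c_2s/2},\qquad\sup\nolimits_Q|F|\geq e^{u-1}-1\geq e^{u-2}.
\]
So $|F|<e^{-c_2s/4}\sup_Q|F|$ at this point.
By~(\ref{eq:regular}),
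\begin{equation}
\label{eq:small}
\sigma(Z_k)\leq\tau\sigma(W),\qquad\tau=Ce^{-cs/N}<1 .
\end{equation}

\textit{Step 4: counting.}
The set $Z_k$ is determined by $u$, $W'$ and $\z_1,\ldots,\z_{k-1}$, without further reference to $P$.
Fix one possible pair $(u,W')$, which also fixes $M$.
Let $\Omega\subset W^M$ consist of the tuples for which both $\z_k\in Z_k$ and~(\ref{eq:small}) hold for at least $c_2M/3$ indices $k$.
Choosing these indices and integrating out the variables from last to first, we get
\[
\sigma^M(\Omega)\leq2^M\tau^{c_2M/3}\sigma(W)^M .
\]
If the event in (ii) occurs with this pair $(u,W')$, then all $M!$ orderings of the selected points lie in $\Omega$.
By~(\ref{eq:hadamard}) and Markov's inequality, this has probability at most
\[
\frac{n^M\sigma^M(\Omega)}{M!}\leq\frac{(2M_0)^M}{M!}\,\tau^{c_2M/3}\leq e^{2M_0}\tau^{c_2M_0/6}.
\]
There are at most $\exp(C(s/N)^d\log s)$ pairs $(u,W')$.
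The total probability is therefore at most
\[
\exp\Big(C\frac{s^d\log s}N+C\alpha s^d-c\frac{\alpha s^{d+1}}N\Big).
\]
Since $s/N\geq\sqrt s$, the last term dominates when $s_0$ is large.
\end{proof}

Let $\pi(s)$ denote the supremum over $\y$ of the probability that there is a peak of height $s$ at $\y$.
By Lemma~\ref{lem:reduce},
\begin{equation}
\label{eq:union}
\bP(A<ce^{-2s})\leq Cm\,\pi(s).
\end{equation}

\noindent\textbf{Lower bound in Theorem~\ref{thm:main1}~(i).}
Fix a family consisting of at least a fraction $\delta$ of the cells of scale $N$.
For each cell $Q$ in it, choose a Lipschitz function $0\leq\chi_Q\leq1_Q$ with $\int\chi_Q\,d\sigma\geq(1-\gamma/8)\sigma(Q)$ and $|\nabla\chi_Q|\leq Ct/N$.
Their sum $f$ has $\int|\nabla f|^2d\sigma\leq C(s/N)^2$.
If all cells of the family are deficient, then $\sum_if(\x_i)-n\int f\,d\sigma\leq-c\alpha s^2$.
By~(\ref{eq:berman}), this has probability at most $\exp(-c\alpha^2s^2N^2)$.
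There are at most $2^{C(s/N)^2}$ families.
Hence, for a constant $C_1$,
\begin{equation}
\label{eq:unbalanced}
\bP(\text{not balanced at scale }N)\leq\exp(-c\alpha^2s^2N^2)\qquad\text{if }\alpha N^2\geq C_1 .
\end{equation}

If $\alpha>s$, use~(\ref{eq:unbalanced}) and Lemma~\ref{lem:main}~(i) with $N=N_*$.
If $\alpha\leq s$, use~(\ref{eq:unbalanced}) and Lemma~\ref{lem:main}~(ii) with $N=(s/\alpha)^{1/3}$.
In both cases $\alpha N^2\geq C_1$ when $s_0$ is large.
We obtain
\[
\pi(s)\leq2\exp\big(-c\max\{\alpha^2s^2,\ \alpha^{4/3}s^{8/3}\}\big).
\]
This is at most $m^{-2}$ when $s$ is a large constant times $1+\min\{\alpha^{-1/2}\ell^{3/8},\alpha^{-1}\ell^{1/2}\}$.
Now apply~(\ref{eq:union}). \qed

\bigskip
\noindent\textbf{Lower bound in Theorem~\ref{thm:main1}~(ii).}
Almost surely there is a Lagrange basis $\varphi_1,\ldots,\varphi_n$ of $\cP_L$, with $\varphi_i(\x_j)=\delta_{ij}$.
Define the nonnegative matrix
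\[
G_{ij}=n\sqrt{h(\x_i)h(\x_j)}\int_B\varphi_i\varphi_j\,d\sigma .
\]
We compute $\bE\det(\cI+G)$ by the cancellation of determinants that underlies the Ermakov--Zolotukhin quadrature (see~\cite{GBV19}).
For $J\subset\{1,\ldots,n\}$ with $|J|=j$, the corresponding principal minor of $G$ is
\[
\frac{n^j}{j!}\prod_{i\in J}h(\x_i)\int_{B^j}\det\big(\varphi_i(\z_k)\big)_{i\in J,\,k\leq j}^2\,d\sigma^j(\z).
\]
The squared determinant is the ratio of the joint density with $(\x_i)_{i\in J}$ replaced by $\z$ to the original joint density.
The denominator cancels when we take the expectation.
Summing over $J$ and using~(\ref{eq:hadamard}), we get
\begin{equation}
\label{eq:EG}
\bE\det(\cI+G)=\sum_{j=0}^n\frac{(n\int h\,d\sigma)^j}{j!^2}\int_{B^j}\rho_j\,d\sigma^j
\leq\exp\Big(n\int h\,d\sigma+n\sigma(B)\Big)\leq e^{C\alpha s^d}.
\end{equation}

Next we show that a peak $P$ forces this determinant to be much larger.
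Put $k=\max\{1,\lfloor L/(2t')\rfloor\}\asymp\alpha^{1/d}$.
The inequality $m'\leq(1-\gamma)n$ gives $t'\leq(1-c)L$, so $n':=\dim\cP_{L-kt'}\geq cn$.
Give $\cP_{L-kt'}$ the norm of $L^2(n'\sigma)$, for which point evaluations have norm $1$.

At most $\alpha$ of the points satisfy $|P(\x_i)|>1$.
The quadratic form
\[
g\longmapsto\sum_{i:\,|P(\x_i)|\leq1}\frac{P(\x_i)^{2k}g(\x_i)^2}{h(\x_i)}
\]
has trace at most $\alpha$, so at most $\alpha$ of its eigenvalues exceed $1$.
Let $\mathcal Y$ consist of the $g\in\cP_{L-kt'}$ that are orthogonal to the corresponding eigenvectors and vanish at all $\x_i$ with $|P(\x_i)|>1$.
Its codimension is at most $2\alpha$, and
\[
\mathcal V:\mathcal Y\to\R^n,\qquad(\mathcal Vg)_i=P(\x_i)^kg(\x_i)h(\x_i)^{-1/2},
\]
is a contraction.
Since $P^kg\in\cP_L$, Lagrange interpolation gives
\[
\langle G\mathcal Vg,\mathcal Vg\rangle=n\int_BP^{2k}g^2d\sigma\geq e^{ks}\langle\mathcal Tg,g\rangle,
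\]
where $\mathcal T$ is the compression to $\mathcal Y$ of multiplication by $1_E$.
The eigenvalues of $\mathcal T$ lie in $[0,1]$, and $\operatorname{tr}\mathcal T\geq n'\sigma(E)-2\alpha\geq c\alpha s^d$ by Lemma~\ref{lem:size}.
As $1+xe^{a}\geq e^{ax}$ for $0\leq x\leq1$,
\[
\det(\cI+G)\geq\det(\cI+\mathcal V^*G\mathcal V)\geq\det(\cI+e^{ks}\mathcal T)\geq\exp(c\alpha^{1+1/d}s^{d+1}).
\]
By~(\ref{eq:EG}) and Markov's inequality, $\pi(s)\leq\exp(-c\alpha^{1+1/d}s^{d+1})$.
Apply~(\ref{eq:union}) with $s$ a large constant times $1+\alpha^{-1/d}\ell^{1/(d+1)}$. \qed

\bigskip
\noindent\textbf{Lower bound in Theorem~\ref{thm:main1}~(iii).}
The sets $D_i$ contained in a cell $Q$ of scale $N$ cover $Q$ except for a boundary layer of width $Cn^{-1/d}$.
Thus $Q$ always contains at least $(1-C\alpha^{-1/d}/N)n\sigma(Q)$ points.
If $\alpha$ exceeds a large constant $\alpha_0$, the configuration is always balanced at scale $N_*$, and $\pi(s)=0$.
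Otherwise it is always balanced at some large constant scale.
Taking $s_0\geq\alpha_0$ large, we get $\pi(s)\leq\exp(-cs^{d+1})$ from Lemma~\ref{lem:main}~(ii).
Apply~(\ref{eq:union}) with $s=C\ell^{1/(d+1)}$. \qed

\subsection{Proof of Theorem~\ref{thm:main1}: upper bounds for $A$}

\begin{lem}
\label{lem:void}
Consider the spherical or the harmonic ensemble.
Suppose that for each $\y$ there is $f\in\cP_{\lfloor t/2\rfloor}$ with $\|f\|_\infty=|f(\y)|=1$ such that
\[
U=\{\x\in B(\y,r):|f(\x)|>e^{-s}\}
\]
contains no point with probability at least $t^{-1/4}$.
Then $A\leq e^{-s}$ with high probability.
\end{lem}

\begin{proof}
The polynomial $p=fq\in\cP_t$ satisfies $m\int p^2d\sigma\geq p(\y)^2=1$.
By~(\ref{eq:q}), we have $p^2\leq e^{-2s}h$ outside $U$.
Outside $B'=B(\y,t^{-1/2})$ we have $p^2\leq e^{-2s}/m$, because $r\sqrt t\leq t^{-1/3}$ and $s\geq d$.
So if $U$ contains no point, then
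\begin{equation}
\label{eq:test}
A\leq e^{-2s}\Big(1+\frac1\alpha\sum_{\x_i\in B'}h(\x_i)\Big).
\end{equation}
Conditioned on this event, the process is the DPP associated with $1_{U^c}H$.
Its intensity is at least $n$ on $U^c$, by the extremal formula, and has total mass $n$.
The conditional mean of $\sum_ih(\x_i)$ is therefore at most $n\int h\,d\sigma+n\sigma(U)\leq C_2\alpha s^d$.

Let $G_{\y}$ be the event that $U$ contains no point and $\sum_{\x_i\in B'}h(\x_i)\leq2C_2\alpha s^d$.
It is decreasing, is determined by the points in $B'$, and has probability at least $t^{-1/4}/2$.
By~(\ref{eq:test}) it implies $A\leq e^{-s}$.
There are at least $\sqrt t$ disjoint caps of radius $t^{-1/2}$.
By negative association, one of the corresponding events occurs with probability at least $1-\exp(-t^{1/4}/2)$.
\end{proof}

We verify the hypothesis using~(\ref{eq:voidbound}).
To find $\beta$, it suffices to consider unit vectors $\phi\in H$ with $\int_U|\phi|^2d\sigma\geq1/2$.
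For each of them there is $\x_*\in U$ with
\begin{equation}
\label{eq:xstar}
|\phi(\x_*)|^2\geq\frac{cn}{\alpha s^d}.
\end{equation}
If the value of $s$ chosen below is less than $s_0$, the assertion already follows from $\log(e/A)\geq1$.

\bigskip
\noindent\textbf{Upper bound in Theorem~\ref{thm:main1}~(i).}
Complete $\y$ to an orthonormal basis $\e_1,\e_2,\y$ of $\R^3$.
With $T_a$ the Chebyshev polynomial, put
\[
k=\big\lceil(s/\alpha)^{1/3}\big\rceil,\qquad a=2\Big\lfloor\frac t{8k}\Big\rfloor,\qquad
f(\x)=\big(T_a(\langle\x,\e_1\rangle)\,T_a(\langle\x,\e_2\rangle)\big)^k .
\]
Then $f$ has degree at most $t/2$, and $\|f\|_\infty=|f(\y)|=1$ because $a$ is even.
Near $\y$ the zero set of $f$ is a grid whose meshes have diameter at most $Ck/t$.

Use the stereographic coordinate centered at $\x_*$, and apply the maximum principle to the polynomial factor of $\phi$ on the mesh containing $\x_*$.
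The other factor is at least $e^{-C\alpha k^2}$ there.
By~(\ref{eq:xstar}), some point $\z$ of the grid satisfies
\[
|\phi(\z)|^2\geq n\vartheta,\qquad\vartheta=\frac{c\,e^{-C\alpha k^2}}{\alpha s^2}.
\]
Consider the cap about $\z$ of radius $\min\{e^{-s/k}/a,\sqrt{\vartheta/n}\}$.
By Bernstein's inequality, one of the two Chebyshev factors has modulus at most $e^{-s/k}$ on it, so it is disjoint from $U$.
By~(\ref{eq:lip}), $|\phi|^2\geq n\vartheta/4$ on it.
Since $n\geq a^2$, we may take $\beta=c\vartheta\min\{e^{-2s/k},\vartheta\}$.
Then
\[
\log\frac1\beta\leq C\Big(\alpha k^2+\frac sk+\log(\alpha s^2)\Big)\leq C\max\{\alpha,\ \alpha^{1/3}s^{2/3}\}.
\]
By~(\ref{eq:voidbound}), $U$ contains no point with probability at least $\exp(-C\max\{\alpha^2s^2,\alpha^{4/3}s^{8/3}\})$.
This exceeds $t^{-1/4}$ when $s$ is a small constant times $\min\{\alpha^{-1/2}\ell^{3/8},\alpha^{-1}\ell^{1/2}\}$, and Lemma~\ref{lem:void} applies. \qed

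\bigskip
\noindent\textbf{Upper bound in Theorem~\ref{thm:main1}~(ii).}
Take $f=1$, so that $U=B$, and note that $Lr\asymp\alpha^{1/d}s$.
Apply the Remez inequality on a great circle through $\y$ and $\x_*$.
Together with~(\ref{eq:xstar}), it gives a point $\z$ with $\theta(\z,\y)\geq2r$ and $\phi(\z)^2\geq n\vartheta$, where $\vartheta=e^{-CLr}$.
Since $\|\nabla\phi\|_\infty\leq L\sqrt n$, we have $\phi^2\geq n\vartheta/4$ on $B(\z,\sqrt\vartheta/(2L))$, and this cap is disjoint from $U$.
Thus we may take $\beta=e^{-CLr}$.
By~(\ref{eq:voidbound}), $U$ contains no point with probability at least $\exp(-C\alpha^{1+1/d}s^{d+1})$.
Apply Lemma~\ref{lem:void} with $s$ a small constant times $\alpha^{-1/d}\ell^{1/(d+1)}$. \qed

\bigskip
\noindent\textbf{Sharpness in Theorem~\ref{thm:main1}~(iii).}
Here the constants may also depend on the bound on $\alpha$.
Let $\e$ be the north pole, and put
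\[
f(\x)=T_{2\lfloor t/4\rfloor}(\langle\x,\e\rangle),\qquad Z=\{|f|\leq e^{-s}\},
\]
where $s$ is a small constant times $\ell^{1/(d+1)}$.
Start from Leopardi's partition and a maximal $C/t$-separated set, with $C=C(d)$ large.
Assign each piece of the partition to a nearest point of this set.
This groups the pieces into clusters of diameter $O(1/t)$, each containing a cap of radius $20/t$.
The zeros of $f$ are parallels at spacing about $2\pi/t$, so $Z$ fills a fraction at least $ce^{-s}$ of every cluster near the equator.
Cut each cluster again into pieces of measure $1/n$ that contain equal shares of $Z$.
Since $\alpha$ is bounded, the new partition has a bounded diameter constant.

Let $\y$ lie on the equator, so that $|f(\y)|=1$.
At most $Cs^d$ pieces meet $B(\y,r)$.
All their points fall in $Z$ with probability at least $\exp(-Cs^{d+1})\geq t^{-1/4}$.
In that case~(\ref{eq:test}) holds, and it gives $A\leq e^{-s}$ because $\sum_ih(\x_i)\leq Cs^d$ always.
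As $d\geq2$, there are at least $\sqrt t$ points $\y$ on the equator for which these events involve disjoint sets of pieces.
By independence, one of them occurs with high probability. \qed

\subsection{Proof of Theorem~\ref{thm:main2}}

Now $t\geq1$ is arbitrary and the constants depend only on $d$.
There is a symmetric kernel $V(\x,\y)$, of degree at most $4t$ in each variable, that reproduces $\cP_{2t}$ and satisfies $|V|\leq Cm$ and $\int|V(\x,\y)|\,d\sigma(\x)\leq C$~\cite[Section 2.6]{DX13}.
For $p\in\cP_t$,
\[
\frac1n\sum_ip(\x_i)^2-\int p^2d\sigma=\int p^2\Delta\,d\sigma,\qquad\Delta(\y)=\frac1n\sum_iV(\x_i,\y)-1 .
\]
Since $\Delta\in\cP_{4t}$, Bernstein's inequality gives a deterministic set $\mathcal N$ of at most $Cm$ points with
\begin{equation}
\label{eq:net}
\|\cS-\cI_m\|\leq\|\Delta\|_\infty\leq2\max_{\y\in\mathcal N}|\Delta(\y)| .
\end{equation}

\noindent\textbf{Proof of Theorem~\ref{thm:main2}~(i).}
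We have $\int|\nabla V(\cdot,\y)|^2d\sigma\leq Ct^2\int V(\cdot,\y)^2d\sigma\leq Cm^2$.
Thus~(\ref{eq:berman}) gives $\bP(|\Delta(\y)|>a)\leq2\exp(-c\alpha^2a^2)$.
Take $a=C\ell^{1/2}/\alpha$ and use~(\ref{eq:net}). \qed

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:main2}~(ii).}
We need a substitute for~(\ref{eq:berman}).
Breuer and Duits~\cite{BD14} bound exponential moments in terms of the variance for small values of the parameter.
The following lemma also reaches the large values needed here.

\begin{lem}
\label{lem:tilt}
Let $\nu\geq1$ and $L\geq0$ be integers, let $f\in\cP_\nu$ satisfy $|f|\leq1$, and let $a\in\R$.
Let $\Pi_L^a$ be the orthogonal projection onto $e^{af/2}\cP_L$, and put $w=\lceil8(1+|a|)\rceil\nu$.
Then, for all $\x$,
\[
|\Pi_L^a(\x,\x)-\dim\cP_L|\leq Cw(L+w)^{d-1}.
\]
\end{lem}

\begin{proof}
For an integer $j\geq8(1+|a|)$, truncating the exponential series at order $j$ approximates each of $e^{\pm af/2}$ by an element of $\cP_{j\nu}$.
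The relative error is at most $e^{|a|}(|a|/2)^{j+1}/(j+1)!\leq4^{-j}$.
Hence each unit vector of $\cP_{L-j\nu}$ is within $4^{-j}$ of $e^{af/2}\cP_L$, and each unit vector of $e^{af/2}\cP_L$ is within $4^{-j}$ of $\cP_{L+j\nu}$.
(Spaces of negative degree are zero.)
So $D=\Pi_L^a-\Pi_L^0$ has norm at most $4^{-j}$ on $\cP_{L-j\nu}$ and on $\cP_{L+j\nu}^\perp$.

For $i\geq0$, let $\Theta_i$ project onto the spherical harmonics whose degree $k$ satisfies $iw\leq|k-L-\frac12|<(i+1)w$.
Then $\|D\Theta_i\|\leq2\cdot4^{-i}$.
As $D$ is self-adjoint, $\|\Theta_iD\Theta_j\|\leq2\cdot2^{-i-j}$.
Also $\Theta_i(\x,\x)=\operatorname{rank}\Theta_i\leq Cw(L+(i+1)w)^{d-1}$.
Expanding the smooth kernel of $D$ in spherical harmonics, we get
\[
|D(\x,\x)|\leq2\Big(\sum_{i\geq0}2^{-i}\Theta_i(\x,\x)^{1/2}\Big)^2\leq Cw(L+w)^{d-1}.\qedhere
\]
\end{proof}

Take $\nu=4t$ and $f=V(\cdot,\y)/(Cm)$, so that $|f|\leq1$ and $\int|f|\,d\sigma\leq C/m$.
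Put
\[
v=\alpha^{1-1/d}\asymp\frac{tL^{d-1}}m,\qquad
\Lambda(a)=\log\bE\exp\Big(a\sum_if(\x_i)-an\int f\,d\sigma\Big).
\]
The law tilted by $\exp(a\sum_if(\x_i))$ is the DPP with projection $\Pi_L^a$.
For $|a|\leq\alpha^{1/d}$ we have $w\leq CL$, and Lemma~\ref{lem:tilt} gives
\[
|\Lambda'(a)|=\Big|\int f(\x)\big(\Pi_L^a(\x,\x)-n\big)\,d\sigma(\x)\Big|\leq C(1+|a|)v .
\]
Multiplication by $f$ maps the range of $\Pi_{L-\nu}^a$ into that of $\Pi_L^a$.
For $|a|\leq1$, the variance formula and Lemma~\ref{lem:tilt} therefore give
\[
\Lambda''(a)=\|(1-\Pi_L^a)f\Pi_L^a\|_{\mathrm{HS}}^2
\leq\int f(\x)^2\big(\Pi_L^a(\x,\x)-\Pi_{L-\nu}^a(\x,\x)\big)\,d\sigma(\x)\leq Cv .
\]
Since $\Lambda(0)=\Lambda'(0)=0$, the two estimates yield $\Lambda(a)\leq Ca^2v$ for all $|a|\leq\alpha^{1/d}$.
The values $a=\pm(\ell/v)^{1/2}$ lie in this range because $\alpha\geq\ell^{d/(d+1)}$.
By Markov's inequality, for every $\kappa>0$,
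\[
\bP\Big(\Big|\sum_if(\x_i)-n\int f\,d\sigma\Big|>\kappa\sqrt{\ell v}\Big)\leq2e^{(C-\kappa)\ell}.
\]
Choose $\kappa$ large and use~(\ref{eq:net}).
With probability at least $1-1/m$,
\[
\|\cS-\cI_m\|\leq C\,\frac{\sqrt{\ell v}}{\alpha}=C\,\frac{\ell^{1/2}}{\alpha^{(d+1)/(2d)}},
\]
which is the assertion. \qed

\end{document}
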